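\documentclass[aip,cha,preprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{circlethm}{Circle theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Beyond the circle: one critical connectivity for rotations in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Kuramoto model, synchronization, dense networks, rotation groups, rotation averaging}

\begin{abstract}
Identical Kuramoto oscillators synchronize from almost every initial condition if each is linked to at least a fraction $\mu_0=0.6929077\ldots$ of the others, and O'Keeffe's split four-cluster states show that no smaller fraction will do. We prove that the same algebraic number is the exact threshold when the phases are replaced by rotations in $\SO(m)$, or by unoriented axes in $\R^m$, for every $m\ge2$, with the standard chordal coupling on simple graphs. This holds both for the absence of spurious local minima and for the dynamics. The reason is a rigidity theorem. If every oscillator, counting itself, is linked to at least $9/13$ of the network, then every stable state lies exactly on a circle, and up to symmetry the stable states are precisely those of the Kuramoto model. For $\SO(3)$ and for axes, any fraction above $33/49$ suffices. Both fractions are below $\mu_0$, so the known result for the circle transfers. The rigidity theorem is proved without computer assistance.
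\end{abstract}

\maketitle

\begin{quotation}
\noindent\textbf{Spacecraft aligning their attitudes and rods aligning their axes follow the same kind of rule as phase oscillators, but in more dimensions. Extra dimensions might help, by opening escape routes from a bad state. They might also hurt, by making room for new bad states. In a dense enough network of identical units they do neither. Every stable state consists of rotations in one common plane, and every stable state of the phase model remains stable. The threshold $0.6929\ldots$, found by fine-tuning seven clusters on a circle, therefore governs rigid bodies in all dimensions.}
\end{quotation}

\section{Introduction}\label{sec:intro}

How densely must identical oscillators be wired before they are sure to synchronize? For the Kuramoto model
\begin{equation}
\dot\theta_j=\sum_{k=1}^nA_{jk}\sin(\theta_k-\theta_j)
\label{eq:kuramoto}
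\end{equation}
this question of Taylor~\cite{Taylor} has recently been answered. Here $A$ is the adjacency matrix of a simple graph with $n\ge2$ vertices and minimum degree $\delta$, whose \textit{connectivity} is $\delta/(n-1)$. A \textit{stable state} is a local minimum of the energy $\sum_{j<k}A_{jk}[1-\cos(\theta_j-\theta_k)]$. The graph is \textit{globally synchronizing} if almost every initial condition converges to sync.

Kassabov, Strogatz and Townsend showed that connectivity $3/4$ is enough~\cite{KST}, while twisted states~\cite{WSG,TSS} and Canale's eight-cluster state~\cite{Canale} gave lower bounds up to $11/16$. O'Keeffe~\cite{OKeeffeLB} then split three clusters of a marginal four-cluster state and reached
\begin{equation}
\mu_0=\frac{4+2q_*}{7+q_*}=0.6929077\ldots,
\end{equation}
where $q_*$ is the root in $(0,1)$ of $9q^8+72q^7+288q^6+448q^5+470q^4+88q^3-208q^2-128q-15$. Huang~\cite{Huang} and O'Keeffe~\cite{OKeeffeExact} independently proved the matching upper bound, with computer assistance.

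\begin{circlethm}[Refs.~\onlinecite{OKeeffeLB,Huang,OKeeffeExact}]
For the model~\eqref{eq:kuramoto}, every graph with connectivity at least $\mu_0$ is globally synchronizing and has no stable state but sync. For every $\epsilon>0$ there are arbitrarily large graphs with connectivity above $\mu_0-\epsilon$ and a nonsynchronous stable state.
\end{circlethm}

Many systems align something richer than a phase. We consider two standard families of state spaces $\M$~\cite{SS,Lohe}, with $m\ge2$. For \textit{rotations} $Y_j\in\SO(m)$, the dynamics and the cost $\tau_{jk}$ of a link are
\begin{equation}
\dot Y_j=\tfrac12\sum_kA_{jk}\bigl(Y_k-Y_jY_k^\T Y_j\bigr),\qquad \tau_{jk}=\tfrac14|Y_j-Y_k|^2,
\label{eq:rot}
\end{equation}
with the Frobenius norm. For \textit{axes}, that is, unit vectors up to sign, $\pm x_j\in\RP^{m-1}$, they are
\begin{equation}
\dot x_j=\sum_kA_{jk}X_{jk}(x_k-X_{jk}x_j),\qquad \tau_{jk}=2(1-X_{jk}^2),\qquad X_{jk}=\langle x_j,x_k\rangle.
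\label{eq:axes}
\end{equation}
Both are gradient flows of $V=\sum_{j<k}A_{jk}\tau_{jk}$, and both reduce to Eq.~\eqref{eq:kuramoto} at $m=2$. Stable states and global synchronization are defined as before. The critical connectivity $\mu_c(\M)$ is the infimum of the connectivities that force every stable state to be sync.

Earlier work on such models has treated special graphs, or all connected graphs at once. On complete graphs sync is the only stable state~\cite{SS}. For orthonormal $p$-frames in $\R^m$ with $p\le m-2$, every connected graph synchronizes; McRae and Boumal~\cite{MB} proved this, completing work of Markdahl, Thunberg and Gon\c calves~\cite{MTG}. Rotations and axes behave differently because their state spaces are not simply connected. Long rings then have nonsynchronous stable states~\cite{Markdahl}, and DeVille~\cite{DeVille} analyzed the twisted states of $\SO(m)$ on circulant graphs. We know of no earlier exact degree threshold for $m\ge3$. Since $\mu_0$ comes from a delicate balance of angles in the plane, one might expect a different number for each space. In fact there is only one.

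\begin{theorem}[Main result]\label{thm:main}
Let $\M$ be $\SO(m)$ or $\RP^{m-1}$, with $m\ge2$. Every graph with connectivity at least $\mu_0$ is globally synchronizing on $\M$ and has no stable state but sync. For every $\epsilon>0$ there are arbitrarily large graphs with connectivity above $\mu_0-\epsilon$ for which both conclusions fail. In particular,
\begin{equation}
\mu_c(\SO(m))=\mu_c(\RP^{m-1})=\mu_0 .
\end{equation}
\end{theorem}

Behind this lies an equivalence that holds graph by graph. Embed the circle in $\M$ by
\[
\iota(\theta)=\diag(R_\theta,I_{m-2})\qquad\text{or}\qquad \iota(\theta)=\pm(\cos\tfrac\theta2,\sin\tfrac\theta2,0,\dots,0),
\]
where $R_\theta$ is the plane rotation by $\theta$. Let $\mathcal K$ be the symmetry group: $\SO(m)\times\SO(m)$ acting on rotations from the left and right, or $\SO(m)$ acting on axes. A state is \textit{planar}, with \textit{phases} $\theta$, if it equals
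\begin{equation}
\Psi(h,\theta)=\bigl(h\cdot\iota(\theta_1),\dots,h\cdot\iota(\theta_n)\bigr)
\end{equation}
for some $h\in\mathcal K$. On planar states $\tau_{jk}=1-\cos(\theta_j-\theta_k)$, and $\Psi(h,\cdot)$ carries solutions of Eq.~\eqref{eq:kuramoto} to solutions on $\M$. Call an equilibrium \textit{semistable} if its Hessian is positive semidefinite. Put $\hat\mu=(\delta+1)/n$, which is at least the connectivity.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that $\M$ is $\SO(3)$ or $\RP^{m-1}$ and $\hat\mu>33/49=0.6734\ldots$, or that $\M=\SO(m)$ and $\hat\mu\ge9/13=0.6923\ldots$. Then:
\begin{enumerate}
\item[(a)] every semistable state on $\M$ is planar;
\item[(b)] a planar state is semistable (respectively, stable) on $\M$ if and only if its phases are semistable (respectively, stable) on the circle;
\item[(c)] the graph is globally synchronizing on $\M$ if and only if it is so on the circle.
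\end{enumerate}
\end{theorem}

The idea is to count dimensions. At an equilibrium of a dense graph, each dimension that the state uses carries a fixed charge, however slight the excursion into it. Stability caps the total charge, and the cap leaves room for only two dimensions. Because the count does not depend on amplitudes, it gives exact planarity. Approximate planarity would not be enough to invoke the circle theorem, since the stability margin of the split states vanishes as they approach $\mu_0$~\cite{OKeeffeLB}.

\section{From phases to rotations}\label{sec:setup}

This section gives the equilibrium conditions on $\M$ and the two consequences of stability that we use.

\paragraph*{Conventions.} Set $A_{jj}=1$, which changes neither energy nor flow. The symbol $\E$ denotes the uniform average over all vertex indices that appear, and $\E_k$ the average over $k$ alone. Define
\begin{equation}
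d_j=\E_kA_{jk}\in[\hat\mu,1],\qquad c_j=\E_kA_{jk}(1-\tau_{jk}),\qquad \bar c=\E c_j .
\end{equation}
On the circle, $c_j$ is the restoring pull on oscillator $j$, as in Ref.~\onlinecite{OKeeffeLB}. Hessians are written up to a positive factor.

\paragraph*{Axes.} Put $M_j=\E_kA_{jk}x_kx_k^\T$ and $a_j=\E_kA_{jk}X_{jk}^2$. Equilibrium means $M_jx_j=a_jx_j$. For displacements $v_j\perp x_j$ the Hessian is
\begin{equation}
\mathcal H(v)=\E A_{jk}\Bigl[X_{jk}^2(|v_j|^2+|v_k|^2)-2X_{jk}\langle v_j,v_k\rangle-\bigl(\langle v_j,x_k\rangle+\langle x_j,v_k\rangle\bigr)^2\Bigr].
\label{eq:Haxes}
\end{equation}

\paragraph*{Rotations.} Put $\Lambda_j=\E_kA_{jk}Y_kY_j^\T$. Equilibrium means that every $\Lambda_j$ is symmetric. For displacements $Z_j=\Omega_jY_j$, with $\Omega_j$ antisymmetric, the Hessian is
\begin{equation}
\mathcal H(Z)=\E\tr(Z_j^\T\Lambda_jZ_j)-\E A_{jk}\tr(Z_jZ_k^\T).
\label{eq:Hrot}
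\end{equation}

\paragraph*{Two tests of stability.} The microscopic test moves one oscillator. The macroscopic test averages over a family of collective motions.

\begin{lemma}[Stability tests]\label{lem:tests}
At a semistable state on any graph:
\begin{enumerate}
\item[(a)] for axes, $a_j$ is the largest eigenvalue of $M_j$; for rotations, any two eigenvalues of $\Lambda_j$ have positive sum;
\item[(b)] in both models, $\E A_{jk}\tau_{jk}(1-\tau_{jk})\ge0$.
\end{enumerate}
\end{lemma}

On the circle, part (b) is the test used in Refs.~\onlinecite{LXB,KST}. The averaging method for frames is that of Ref.~\onlinecite{MTG}, and our test directions for rotations are those of Ref.~\onlinecite{MB}. The calculation is in Appendix~\ref{app:lemmas}. What matters here is that $m$ has dropped out.

\section{Counting dimensions: why dense states are planar}\label{sec:count}

The count is simplest for axes, where it also settles the case of rigid bodies in three dimensions.

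\subsection{Axes and rigid bodies}

\begin{proposition}\label{prop:axes}
If $\hat\mu>33/49$, every semistable state on $\RP^{m-1}$ or $\SO(3)$ is planar.
\end{proposition}

\begin{proof}
Let the $x_j$ span a space of dimension $r$, and work in that space, where $\bar M=\E x_kx_k^\T$ is invertible. Since $x_j$ is an eigenvector of $M_j\succeq0$, and $A_{jk}\le1$,
\[
a_jx_jx_j^\T\preceq M_j\preceq\bar M .
\]
Hence $x_j^\T\bar M^{-1}x_j\le1/a_j$. The left side is the usual statistical leverage of $x_j$, and its mean is $r$. Thus
\begin{equation}
r\le\E\,\frac1{a_j}.
\label{eq:count}
\end{equation}

Suppose $r\ge3$. As $\tr M_j=d_j$, Lemma~\ref{lem:tests}(a) puts $s_j=a_j/d_j$ in $[1/r,1]$. Let $\psi(s)=(1-s)(2s-1)$, so that $\tau_{jk}(1-\tau_{jk})=2\psi(X_{jk}^2)$. This function is concave and at most $1/8$. Lemma~\ref{lem:tests}(b) and Jensen's inequality in each row give
\begin{equation}
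\E\,d_j\psi(s_j)\ge0 .
\label{eq:jensen}
\end{equation}
Put $z=4r/(3r-2)\le12/7$. The identity
\[
\frac1{rs}+\frac{z^2}2\psi(s)=3z-3-\frac{z^2}2-\frac{(s-1/r)(zs-1)^2}{s}
\]
shows that its left side is at most $33/49$ on $[1/r,1]$, because $3z-3-z^2/2$ increases to $33/49$ at $z=12/7$. Now consider
\[
\Phi(d,s)=\frac1{rds}+\frac{z^2d}{2\hat\mu^2}\psi(s),
\]
which is convex in $d$. At $d=\hat\mu$ it is at most $33/(49\hat\mu)<1$. At $d=1$ it is at most $\frac{33}{49}+\frac{9}{49}(\hat\mu^{-2}-1)<0.9$. So $\Phi(d_j,s_j)<1$ for all $j$, whereas Eqs.~\eqref{eq:count} and~\eqref{eq:jensen} give $\E\Phi(d_j,s_j)\ge1$. Therefore $r\le2$.

Unit quaternions identify $\SO(3)$ with $\RP^3$. Since $\tr(Y_jY_k^\T)=4X_{jk}^2-1$, the two energies agree. Normalize $Y_1=I$. The quaternions then lie in a plane containing $1$, so the $Y_j$ are rotations about one axis.
\end{proof}

\subsection{Why the Kuramoto states survive}

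The quantity $\E(1/a_j)$ also controls motions out of the plane.

\begin{lemma}[Transverse stability]\label{lem:trans}
Let $\hat\mu>2/3$, and let $\theta$ be a nonsynchronous semistable state on the circle. For $\M=\SO(m)$ or $\RP^{m-1}$, the state $\Psi(1,\theta)$ is semistable, and the kernel of its Hessian lies in the range of $D\Psi(1,\theta)$.
\end{lemma}

\begin{proof}
View $\theta$ as a state of axes $x_j=(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$ in $\R^2$. Lemma~\ref{lem:tests}(a) gives $a_j\ge d_j/2>1/3$. The symmetric matrix $T_{jk}=A_{jk}X_{jk}/(n\sqrt{a_ja_k})$ satisfies
\[
\tr T^2\le\E A_{jk}X_{jk}^2\,\tfrac12(a_j^{-2}+a_k^{-2})=\E\,\frac1{a_j}<3 .
\]
By equilibrium, $T$ has eigenvalue $1$ on the vectors $(\sqrt{a_j}\langle u,x_j\rangle)_j$, $u\in\R^2$. These span two dimensions because $\theta$ is not sync. All other eigenvalues therefore have modulus less than $1$. Hence
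\begin{equation}
\mathcal S(f)=\E a_jf_j^2-\E A_{jk}X_{jk}f_jf_k\ge0,
\label{eq:S}
\end{equation}
with equality only for $f_j=\langle u,x_j\rangle$.

For axes, Eq.~\eqref{eq:Haxes} splits into the Kuramoto Hessian and a term $2\mathcal S(f)$ for each transverse component $v_j=f_je_i$, $i\ge3$. The null vectors $\langle u,x_j\rangle e_i$ are infinitesimal rotations.

For rotations, $\Lambda_j=\diag((2a_j-d_j)I_2,d_jI_{m-2})$, and Eq.~\eqref{eq:Hrot} splits according to the blocks of $\Omega_j$. The upper $2\times2$ block gives the Kuramoto Hessian. The lower block gives copies of the graph Laplacian, which vanishes only on constants. Identify a column of the off-diagonal block with $z_j\in\mathbb C$, and put $z_j=e^{i\theta_j/2}f_j$. That column contributes
\[
\E\,2a_j|z_j|^2-\E A_{jk}\operatorname{Re}\bigl[\bar z_jz_k(1+e^{i(\theta_j-\theta_k)})\bigr]=2\mathcal S(\operatorname{Re}f)+2\mathcal S(\operatorname{Im}f).
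\]
This vanishes only for $z_j=u+e^{i\theta_j}u'$, with constants $u,u'\in\mathbb C$. So every transverse null vector has the form $Z_j=\Omega Y_j+Y_j\Omega'$, an infinitesimal symmetry.
\end{proof}

Some density assumption is needed. On a ring with $n\ge9$ the doubly twisted state $\theta_j=4\pi j/n$ is stable on the circle, but $\mathcal S(1)<0$, so it is unstable for every $m\ge3$ (compare Ref.~\onlinecite{DeVille}).

\section{Proof of the main result: $\mu_c(\M)=\mu_0$}\label{sec:proof}

Two tasks remain. Sections~\ref{sec:matrix}--\ref{sec:four} extend planarity to $\SO(m)$, where quaternions no longer reduce the problem to axes. Section~\ref{sec:transfer} passes from Hessians to local minima and basins.

For the first task, fix
\begin{equation}
\mu=\tfrac9{13},\qquad \beta=1-\mu=\tfrac4{13},\qquad \gamma=\mu-\beta=\tfrac5{13},
\end{equation}
and let $Y$ be semistable on a graph with $\hat\mu\ge\mu$. Normalize $Y_1=I$, and discard the subspace fixed by all the $Y_j$. What remains is a semistable state in some $\SO(r)$, again called $Y$, with no common fixed vector. If $r\le3$ the state is planar by Proposition~\ref{prop:axes}. So assume $r\ge4$.

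\subsection{A dimension count for rotations}\label{sec:matrix}

The mean $\bar Y=\E Y_j$ has operator norm less than $1$. Indeed, $|\bar Yv|=|v|$ forces all the $Y_jv$ to equal $Y_1v=v$. Put $y_j=Y_j-\bar Y$, and use the inner product $\langle f,f'\rangle=\E\tr(f_j^\T f'_j)$. Let $(Lf)_j=\E_kA_{jk}(f_j-f_k)$ be the Laplacian and $N_j=d_jI-\Lambda_j$. Then
\begin{equation}
(Ly)_j=N_jY_j,\qquad \langle y,Ly\rangle=\E\tr N_j,\qquad \langle y,L^2y\rangle=\E\tr N_j^2 .
\label{eq:LN}
\end{equation}

The matrix $N_j$ is the $A$-weighted average of $I-\frac12(R+R^\T)$ over $R=Y_kY_j^\T$. Each of these matrices is positive semidefinite with trace $2\tau_{jk}$. Since $\det R=1$, its nonzero eigenvalues have even multiplicity, so its norm is at most $\tau_{jk}$. Write the eigenvalues of $N_j$ as $d_j\lambda_1\ge\dots\ge d_j\lambda_r$, and define $t$ by $c_j=d_j(1-t)$. With Lemma~\ref{lem:tests}(a) we obtain
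\begin{equation}
\lambda_i\ge0,\qquad\sum_i\lambda_i=2t,\qquad\lambda_1\le t,\qquad\lambda_1+\lambda_2<2 .
\label{eq:lambda}
\end{equation}
Attach to vertex $j$ the two numbers
\begin{equation}
G_j=\tr\bigl[N_j(2d_jI-N_j)^{-1}\bigr],\qquad F_j=G_j-\tr N_j^2+\gamma\tr N_j .
\end{equation}
The next lemma replaces Eq.~\eqref{eq:count}.

\begin{lemma}[Dimension count]\label{lem:count}
If $L\succeq g$ on functions of mean zero, then $\E G_j\ge rg+\langle y,(L-g)y\rangle$.
\end{lemma}

\begin{proof}
Consider the $r\times2r$ matrices $W_j=(I\ \ Y_j)$ and $W_j'=(I\ \ {-Y_j})$, and put
\[
P=\E W_k^\T W_k=\begin{pmatrix}I&\bar Y\\ \bar Y^\T&I\end{pmatrix}\succ0 .
\]
By equilibrium,
\[
P\succeq\E_kA_{jk}W_k^\T W_k=\tfrac12W_j^\T(2d_jI-N_j)W_j+\tfrac12W_j'^\T N_jW_j' .
\]
Drop the last term. Since $U^\T U\preceq I$ implies $UU^\T\preceq I$, we get $W_jP^{-1}W_j^\T\preceq2(2d_jI-N_j)^{-1}$. Taking the trace against $N_j$ and averaging gives
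\[
\tr\bigl(P^{-1}\E W_j^\T N_jW_j\bigr)\le2\,\E G_j .
\]
The off-diagonal blocks of $\E W_j^\T N_jW_j$ vanish, because $\E N_jY_j=\E(Ly)_j=0$. Its diagonal blocks are $C_1=\E(Ly)_jy_j^\T$ and $C_2=\E y_j^\T(Ly)_j$. The diagonal blocks of $P^{-1}$ are the inverses of
\[
S_1=I-\bar Y\bar Y^\T=\E y_jy_j^\T,\qquad S_2=I-\bar Y^\T\bar Y=\E y_j^\T y_j .
\]
For $i=1,2$ we have $C_i\succeq gS_i$ and $S_i^{-1}\succeq I$. Hence
\[
\tr(S_i^{-1}C_i)\ge rg+\tr(C_i-gS_i)=rg+\langle y,(L-g)y\rangle,
\]
and adding the two bounds proves the lemma.
\end{proof}

\subsection{What the missing links contribute}

Define the \textit{surplus} $\Sigma=\E F_j-r\gamma$. Lemma~\ref{lem:count} will give $\Sigma\ge0$, but this narrowly fails to exclude $r=4$. If $d_j=\mu$ and $N_j$ is $\mu$ times a projection of rank two, then $F_j\approx1.574$, while $4\gamma\approx1.538$.

The graph of missing links closes the gap. Let $B_{jk}=1-A_{jk}$, and let $-\kappa$ be the least eigenvalue of the operator $(Bf)_j=\E_kB_{jk}f_k$. Its row means are at most $\beta$, so $0\le\kappa\le\beta$. If $\kappa$ is small, the spectral gap of $L$ improves. If $\kappa$ is large, many linked pairs share a missing neighbor. Either way we gain.

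\begin{lemma}[Missing links]\label{lem:missing}
The surplus satisfies $\Sigma\ge2(\beta-\kappa)$ and $\Sigma\ge\frac{16}5\kappa^3-\frac{10}{13}\bar c$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tests}(b) can be rewritten as
\begin{equation}
\sigma:=\E A_{jk}(1-\tau_{jk})^2\le\bar c .
\label{eq:sigma}
\end{equation}
So $\bar c\ge0$ and $\langle y,Ly\rangle=2\E(d_j-c_j)\le2$. On functions of mean zero, $L=\diag(d)+B=1-L_B$, where $L_B$ is the Laplacian of $B$. Thus $\mu-\kappa\preceq L\preceq1$ there. For $g\le\mu-\kappa$, Lemma~\ref{lem:count} and Eq.~\eqref{eq:LN} give
\begin{equation}
\Sigma\ge(g-\gamma)\bigl(r-\langle y,Ly\rangle\bigr)+\langle y,(1-L)(L-g)y\rangle .
\label{eq:surplus}
\end{equation}
The last term is nonnegative. Taking $g=\mu-\kappa$ proves the first bound.

Taking $g=\gamma$ instead gives $\Sigma\ge2\beta\langle y,L_By\rangle-\langle L_By,L_By\rangle$. For each $j$,
\[
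\tfrac12\E_{k,l}B_{jk}B_{jl}|Y_k-Y_l|^2=(1-d_j)\,\E_kB_{jk}|Y_k-Y_j|^2-|(L_By)_j|^2 .
\]
Averaging over $j$ yields $\Sigma\ge2\E B_{jk}B_{jl}\tau_{kl}\ge2\E w_{kl}\tau_{kl}$, where $w_{kl}=A_{kl}\E_jB_{jk}B_{jl}$. Now $w_{kl}\le\beta A_{kl}$ and $2\tau\ge\frac85-\frac52(1-\tau)^2$, so
\[
\Sigma\ge\tfrac85\E w_{kl}-\tfrac{10}{13}\sigma .
\]
It remains to show $\E w_{kl}\ge2\kappa^3$. Let $Bf=-\kappa f$ with $\E f_j^2=1$. By Cauchy--Schwarz, $\E_l(B_{jl}-B_{kl})^2\ge\kappa^2(f_j-f_k)^2$. Also $(B_{jl}-B_{kl})^2=B_{jl}A_{kl}+B_{kl}A_{jl}$. Therefore
\[
2\E w_{kl}=\E B_{jk}(B_{jl}-B_{kl})^2\ge\kappa^2\E B_{jk}(f_j-f_k)^2\ge-4\kappa^2\E B_{jk}f_jf_k=4\kappa^3 .\qedhere
\]
\end{proof}

\subsection{Four dimensions are too many}\label{sec:four}

To bound the surplus from above we use two elementary inequalities at a single vertex. They are proved in Appendix~\ref{app:vertex}.

\begin{lemma}[One vertex]\label{lem:vertex}
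Let $\phi(c)=1.6-3.5c+5c^2$. For $r\ge4$ and $d_j\in[\mu,1]$, the constraints~\eqref{eq:lambda} imply
\[
\text{\rm(a)}\quad\frac{G_j}r\le\frac1{10}+\frac{(1-c_j)^2}2,\qquad\qquad\text{\rm(b)}\quad F_j\le\frac{r+1}5\,\phi(c_j).
\]
\end{lemma}

\begin{proposition}\label{prop:rot}
If $\hat\mu\ge9/13$, every semistable state on $\SO(m)$ is planar.
\end{proposition}

\begin{proof}
We must contradict $r\ge4$.

\emph{Step 1: the spread of $c_j$.} Put $f_j=c_j-\bar c/2$. Expanding $\E A_{jk}(1-\tau_{jk}-f_j-f_k)^2\ge0$ and using $A_{jk}\le1$ gives
\[
\sigma\ge4\E c_jf_j-\E(f_j+f_k)^2=2\E c_j^2-\bar c^{\,2}.
\]
With Eq.~\eqref{eq:sigma},
\begin{equation}
\E c_j^2\le\tfrac12(\bar c+\bar c^{\,2}),\qquad 0\le\bar c\le1 .
\label{eq:spread}
\end{equation}

\emph{Step 2: $\bar c<0.322$.} Lemma~\ref{lem:count} with $g=\gamma$, Lemma~\ref{lem:vertex}(a) and Eq.~\eqref{eq:spread} give
\[
\tfrac5{13}\le\tfrac1{10}+\tfrac14(1-\bar c)(2-\bar c).
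\]
The right side decreases on $[0,1]$, and at $0.322$ it equals $0.384421<5/13$.

\emph{Step 3: the surplus is small.} By Eq.~\eqref{eq:spread} and Step 2, $\E\phi(c_j)\le1.6-\bar c+\frac52\bar c^{\,2}\le1.6<5\gamma$. Lemma~\ref{lem:vertex}(b) then gives $\E F_j\le\E\phi(c_j)+(r-4)\gamma$, so
\[
0\le\Sigma\le\tfrac4{65}-\bar c+\tfrac52\bar c^{\,2}.
\]
The right side is convex and is negative at both $0.08$ and $0.322$. Hence $\bar c<0.08$, and
\begin{equation}
\Sigma\le\tfrac4{65}-\tfrac45\bar c .
\label{eq:small}
\end{equation}

\emph{Step 4: contradiction.} The first bound of Lemma~\ref{lem:missing} now gives $\kappa\ge\frac4{13}-\frac2{65}=\frac{18}{65}$. The second gives $\Sigma>0.067-\frac{10}{13}\bar c$. This contradicts Eq.~\eqref{eq:small}, since $\frac4{65}<0.062$ and $\frac{10}{13}<\frac45$.
\end{proof}

\subsection{From the circle to rotations}\label{sec:transfer}

The Hessian alone cannot finish the proof. Even on the circle there are semistable saddles at densities above $\mu_0$~\cite{TSS,OKeeffeExact}, and a degenerate saddle can in principle attract a set of positive volume. Call an equilibrium a \textit{trap} if each of its neighborhoods contains the entire forward orbits of a positive-measure set of initial conditions.

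\begin{lemma}[Transfer]\label{lem:transfer}
In the setting of Lemma~\ref{lem:trans}, $\Psi(1,\theta)$ is stable if and only if $\theta$ is stable, and it is a trap if and only if $\theta$ is a trap.
\end{lemma}

The reason is that every neutral direction is tangent to the planar states, so the two systems have the same slow dynamics up to symmetry. The proof is in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Part (a) is Propositions~\ref{prop:axes} and~\ref{prop:rot}. Part (b) is trivial for sync. For other states, ``only if'' follows by restricting $V$ to planar states, and ``if'' follows from Lemmas~\ref{lem:trans} and~\ref{lem:transfer}.

For (c), we claim that in either model a graph is globally synchronizing exactly when it has no nonsynchronous trap. Such a trap keeps a set of positive measure away from sync. Conversely, suppose there is none. Cover the nonsynchronous equilibria by countably many open sets, each retaining only a null set of forward orbits. Every trajectory of an analytic gradient flow on a compact manifold converges~\cite{Loj}. A trajectory with a nonsynchronous limit therefore lies in one of these null sets at some integer time. Flow maps are diffeomorphisms, so the initial conditions of such trajectories form a null set. This proves the claim.

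Every trap is semistable, because otherwise the orbits staying near it lie on a center-stable manifold of positive codimension~\cite{Shub}. By (a), (b) and Lemma~\ref{lem:transfer}, the nonsynchronous traps on $\M$ are then exactly the planar states whose phases form a nonsynchronous trap on the circle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu_0>9/13$, Theorem~\ref{thm:rigid} applies to every graph with connectivity at least $\mu_0$, and it transfers both conclusions of the circle theorem to $\M$. For sharpness we may assume $\mu_0-\epsilon>9/13$. The circle theorem supplies large graphs with connectivity above $\mu_0-\epsilon$ and a nonsynchronous stable state. By Theorem~\ref{thm:rigid}(b) this state is stable on $\M$. It is then Lyapunov stable~\cite{AK}, so an open set of initial conditions fails to synchronize.
\end{proof}

\section{Discussion}

\paragraph*{What is universal?} The split states of Ref.~\onlinecite{OKeeffeLB} were designed for phases, yet they are extremal for rotations and axes of every dimension. Theorem~\ref{thm:rigid} says more than that the thresholds agree. In its range of densities, which extends below $\mu_0$, the relative rotations of any stable state commute, and a list of the stable Kuramoto states of a graph is a complete list on $\M$, up to symmetry.

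\paragraph*{Rotation averaging.} In computer vision one recovers rotations $Q_j$ from relative rotations $R_{jk}$ by minimizing $\sum_{j<k}A_{jk}|Y_j-R_{jk}Y_k|^2$~\cite{Hartley}. For exact data, $R_{jk}=Q_jQ_k^\T$, the substitution $Y_j\mapsto Q_j^\T Y_j$ turns this cost into $4V$. So $\mu_0$ is the sharp degree threshold for noiseless rotation averaging over $\SO(m)$ to have no spurious local minima, without the lift to higher rank used in Ref.~\onlinecite{MB}. We make no claim about noisy data.

\paragraph*{What remains open.} We do not claim that $33/49$ and $9/13$ are optimal, and we do not know the highest density at which a nonplanar stable state exists. Two related models also lie outside our proof. One is that of $(m-1)$-frames in $\R^m$, the last real Stiefel case not covered by Ref.~\onlinecite{MB} or by Theorem~\ref{thm:main}. The other is Lohe's model on $\mathrm U(m)$~\cite{Lohe}. There a state $e^{i\theta_j}I$ moves every direction, and its Hessian consists of copies of the Kuramoto Hessian, so a dimension count alone cannot succeed.

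\begin{conjecture}
For every $m\ge2$, the critical connectivities of $\mathrm U(m)$ and of $(m-1)$-frames in $\R^m$ also equal $\mu_0$.
\end{conjecture}

\section*{Methods}
\subsection*{Use of AI tools}
The proofs and the text were produced by an AI system (Claude, Anthropic).

\subsection*{Dependence on computation}
The proof of Theorem~\ref{thm:rigid} uses no machine computation. Terminating decimals in the estimates are exact rationals, rounded in the safe direction. Theorem~\ref{thm:main} also relies on the computer-assisted circle theorem. The arguments given here have not been formalized or independently refereed.

\section*{Data availability}
No data were generated.

\appendix

\section{Proof of Lemma~\ref{lem:vertex}}\label{app:vertex}

Drop the index $j$ and put $Q=\sum_i\lambda_i^2\ge4t^2/r$. Then
\begin{equation}
G=\sum_i\frac{\lambda_i}{2-\lambda_i},\qquad F=(1+2\gamma d)\,t+\sum_i\lambda_i^2\Bigl(\frac1{4-2\lambda_i}-d^2\Bigr).
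\label{eq:FG}
\end{equation}
By Eq.~\eqref{eq:lambda}, $\lambda_1\le\sum_{i\ge2}\lambda_i\le(r-1)(2-\lambda_1)$, so
\begin{equation}
\lambda_1\le2-2/r .
\label{eq:top}
\end{equation}

\subsection{The bound on $G$}

If $t\le1$, then $G\le2t/(2-t)\le t+t^2$. So $G/r\le\frac1{16}+\frac12t^2$, and (a) follows from $0\le t\le1-c$.

Now let $t=1+u\ge1$. The right side of (a) is at least $\frac1{10}+\frac12(1+\mu u)^2$. This exceeds $\frac12+u$ for $u\le\frac12$, and exceeds $1$ for $u\ge\frac12$. Put $\ell=\max(\lambda_1,1)\in[1,t]$, so that $\lambda_i\le2-\ell$ for $i\ge2$. If $u\le\frac12$, convexity in $\ell$ gives
\[
G\le\frac\ell{2-\ell}+\frac{2t-\ell}\ell\le\max\Bigl(2t,\frac2{2-t}\Bigr)\le2+4u ,
\]
so $G/r\le\frac12+u$. For all $u$, the number $z=\ell/(2-\ell)$ lies in $[1,r-1]$ by Eq.~\eqref{eq:top}, so $G\le z+(r-1)/z\le r$. This proves (a).

\subsection{The bound on $F$ when $t\le1$}

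Write $t=1-u$, so $c=du$, and put
\[
\chi=\frac1{2(1+u)}-d^2\in[-0.75,\,0.021],\qquad F_*=(1+2\gamma d)t+\chi t^2 .
\]
Since $\lambda_i\le t$, we have $F\le F_*+\chi(Q-t^2)$ and $Q\le2t^2$. If $\chi<0$, then $Q\ge4t^2/r$ gives $F\le F_*+\frac34\cdot\frac{r-4}5$, and the last term is at most $\frac{r-4}5\phi(c)$ because $\phi\ge0.9875$. If $\chi\ge0$, then $F\le F_*+0.021$, and $d\ge\mu$ forces $u<0.05$.

It therefore suffices to show that $\Delta=\phi(du)-F_*$ is nonnegative, and is at least $0.021$ for $u<0.05$. Expanding, $\Delta=w-2\alpha d+bd^2$, where
\[
w=0.1+\frac52u-\frac{2u^2}{1+u},\qquad\alpha=\frac74u+\gamma t,\qquad b=5u^2+t^2 .
\]
The function $w$ is concave and increasing. There are three ranges.
\begin{itemize}
\item $0\le u\le0.14$. Here $\mu b-\alpha=\frac4{13}-\frac{11}4u+\frac{54}{13}u^2>0$, so $\Delta$ increases with $d$ on $[\mu,1]$. Setting $d=\mu$ gives $\Delta\ge0.046-0.35u+0.87u^2$. This is positive, and exceeds $0.028$ for $u<0.05$.
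\item $0.14\le u\le\frac13$. Checking the endpoints gives $w\ge0.16+1.82u$. Then
\[
b\Delta\ge(0.16+1.82u)b-\alpha^2\ge10.92\,u(u-0.21)^2+0.012-0.032u>0 .
\]
\item $\frac13\le u\le1$. By Cauchy--Schwarz, $\alpha^2/b\le\frac{49}{80}+\gamma^2<0.761$, while $w\ge\frac{23}{30}$. So $\Delta\ge w-\alpha^2/b>0$.
\end{itemize}

\subsection{The bound on $F$ when $t\ge1$}

Write $t=1+u$ and $v=\max(\lambda_1-1,0)$, so that $v\le u$ and $v\le1-2/r$. Since $c\le-\mu u$,
\begin{equation}
\phi(c)\ge1.6+2.423u+2.396u^2 .
\label{eq:philow}
\end{equation}
The value of $F$ in Eq.~\eqref{eq:FG} exceeds its value at $d=\mu$ by
\[
(d-\mu)\bigl[2\gamma t-(d+\mu)Q\bigr]\le2\beta\gamma t\,(1-4/r)\le0.048\,(r-4)\,t .
\]
At $d=\mu$, put $\varepsilon=\frac12-\mu^2>0$. A summand in Eq.~\eqref{eq:FG} with $\lambda_i\le1$ is at most $\varepsilon\lambda_i$. If $\lambda_i\le\frac23$, it is at most $\varepsilon\lambda_i-\lambda_i^2/8$. Only $\lambda_1$ can exceed $1$, and then its summand equals
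\[
\varepsilon\lambda_1+(1-\mu^2)v+\Bigl(\frac2{1-v}-\mu^2\Bigr)v^2,\qquad\text{with}\quad\frac2{1-v}\le r .
\]
Since $1+2\gamma\mu+2\varepsilon=266/169<1.574$, we obtain
\begin{equation}
F\le1.574\,t+0.521v+(r-0.479)v^2+0.048\,(r-4)\,t .
\label{eq:Fup}
\end{equation}
Subtract this from $\frac{r+1}5$ times Eq.~\eqref{eq:philow}, and use $u\ge v$. With $p(v)=0.026+0.328v-1.125v^2$, the result is
\[
\frac{r+1}5\phi(c)-F\ge p(v)+(r-4)(0.272+0.436v-0.521v^2)\ge p(v)+0.187\,(r-4).
\]
The function $p$ is concave and $p(0)>0$, so it is enough to check the largest allowed $v$:
\begin{itemize}
\item for $r=5$, $v\le\frac35$ and $p(\frac35)>-0.183$;
\item for $6\le r\le8$, $v\le\frac34$ and $p(\frac34)>-0.361$;
\item for $r\ge9$, $v\le1$ and $p(1)=-0.771$.
\end{itemize}
In each case the difference is positive.

Finally let $r=4$, so $v\le\frac12$. We have $p>0$ on $[0,\frac13]$. For $v\ge\frac13$, the three smaller $\lambda_i$ are at most $\frac23$ and have sum at least $1+v$. So $(1+v)^2/24$ may be subtracted from the right side of Eq.~\eqref{eq:Fup}. The concave function $p(v)+(1+v)^2/24$ is positive at $v=\frac13$ and equals $0.0025$ at $v=\frac12$. This proves (b).\qed

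\section{Proofs of the stability and transfer lemmas}\label{app:lemmas}

\subsection{The stability tests (Lemma~\ref{lem:tests})}

\begin{proof}
(a) Displace only vertex $j$. For axes, Eq.~\eqref{eq:Haxes} gives $v^\T M_jv\le(a_j-1/n)|v|^2$ for all $v\perp x_j$. For rotations take $\Omega_j=uv^\T-vu^\T$, where $u,v$ are orthonormal eigenvectors of $\Lambda_j$. Equation~\eqref{eq:Hrot} shows that their eigenvalues sum to at least $2/n$.

(b) For rotations take $Z_j=\Gamma-Y_j\Gamma^\T Y_j$, and sum over the $m^2$ matrix units $\Gamma$. From $\sum_\Gamma\Gamma C\Gamma^\T=(\tr C)I$ and $\sum_\Gamma\Gamma C\Gamma=C^\T$ we get
\[
\sum_\Gamma Z_jZ_k^\T=(m-2)I+(\tr R)R,\qquad R=Y_jY_k^\T .
\]
As $\tr R=m-2\tau_{jk}$,
\[
0\le\sum_\Gamma\mathcal H(Z)=\E A_{jk}\bigl[2(m-1)\tr R-m(m-2)-(\tr R)^2\bigr]=4\,\E A_{jk}\tau_{jk}(1-\tau_{jk}).
\]

For axes take $v_j=(I-x_jx_j^\T)\Gamma x_j$. Let $\Gamma$ run over an orthogonal basis of the symmetric matrices with $|\Gamma|^2=2$, so that $\sum_\Gamma(a^\T\Gamma b)(c^\T\Gamma e)=\langle a,c\rangle\langle b,e\rangle+\langle a,e\rangle\langle b,c\rangle$. With $X=X_{jk}$ this gives
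\begin{gather*}
\sum_\Gamma|v_j|^2=m-1,\qquad\sum_\Gamma\langle v_j,v_k\rangle=(m-3)X+2X^3,\\
\sum_\Gamma\bigl(\langle v_j,x_k\rangle+\langle x_j,v_k\rangle\bigr)^2=4(1-X^2)^2 .
\end{gather*}
Hence $0\le\sum_\Gamma\mathcal H(v)=4\,\E A_{jk}(1-X^2)(2X^2-1)=2\,\E A_{jk}\tau_{jk}(1-\tau_{jk})$.
\end{proof}

\subsection{The transfer (Lemma~\ref{lem:transfer})}

We use two standard results.
\begin{itemize}
\item For an analytic gradient flow, the local minima are exactly the Lyapunov stable equilibria~\cite{AK}.
\item \emph{Reduction theorem}~\cite{Shilnikov}. Suppose the linearization of a smooth vector field at an equilibrium has no eigenvalue with positive real part. Then there are local $C^1$ coordinates $(\xi,\zeta)$, tangent to the center and stable subspaces, in which
\[
\dot\xi=f(\xi),\qquad\dot\zeta=\bigl(J+e(\xi,\zeta)\bigr)\zeta .
\]
Here $J$ is the stable part of the linearization, $f$ is $C^1$, and $e$ is continuous with $e(0,0)=0$.
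\end{itemize}

\begin{proof}
Apply the reduction theorem at $p=\Psi(1,\theta)$, which is semistable by Lemma~\ref{lem:trans}. The center subspace is the kernel of the Hessian, and $J$ is symmetric and negative definite. So for small $\epsilon$, $|\zeta|$ does not increase inside the box $U_\epsilon=\{|\xi|<\epsilon,\ |\zeta|<\epsilon\}$. Let $E_\epsilon$ be the set of initial values for which the solution of $\dot\xi=f(\xi)$ stays in $|\xi|<\epsilon$. An orbit starting in $U_\epsilon$ remains there exactly when $\xi(0)\in E_\epsilon$. Thus $p$ is a trap if and only if every $E_\epsilon$ has positive measure, and $p$ is Lyapunov stable if every $E_\epsilon$ contains a ball about $0$.

By Lemma~\ref{lem:trans}, the map $\pi=\xi\circ\Psi$ is a $C^1$ submersion near $(1,\theta)$. Given $\epsilon$, choose an open neighborhood $O=O_1\times O_2$ of $(1,\theta)$ on which $\pi$ is a submersion and $\Psi(O)\subset U_\epsilon$. If the Kuramoto orbit of $\theta'$ stays in $O_2$, then $\pi(h,\theta')\in E_\epsilon$ for all $h\in O_1$. Submersions are open, so Lyapunov stability of $\theta$ implies that of $p$. They also pull null sets back to null sets, so if $\theta$ is a trap then so is $p$.

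Conversely, if $p$ is a local minimum then so is $\theta$, by restriction. Suppose $p$ is a trap. The open set $\pi(O)$ contains a ball about $0$, hence contains $E_{\epsilon'}\subset E_\epsilon$ for some $\epsilon'\le\epsilon$. So $O\cap\pi^{-1}(E_\epsilon)$ has positive measure. By Fubini's theorem, there are an $h\in O_1$ and a positive-measure set of $\theta'$ for which $\Psi(h,\theta'(t))$ stays in $U_\epsilon$ for all $t\ge0$. Since $\iota$ is an embedding, taking $\epsilon$ and $O_1$ small keeps these Kuramoto orbits as close to $\theta$ as we wish. So $\theta$ is a trap.
\end{proof}

\end{document}
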